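# On the Approximability of Low-Rank Completion with Few Patterns of Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of completing a matrix over a finite field to minimum rank when every row must satisfy a system of linear equations. The *pattern* of a row is the set of columns in which it has missing entries. We ask how well the rank can be approximated when the patterns, ordered by inclusion, form a fixed poset, and we answer this for every poset. If the poset has tame representation type, there is an efficient polynomial-time approximation scheme. If it is wild, there is no approximation scheme unless P = NP. In particular, four patterns always admit a scheme, while five in general do not. The scheme rests on a separator theorem for representations of tame posets.

## Introduction

**Problem Definition and Motivation.** Ganian, Kanj, Ordyniak, and Szeider (2020) study the problem $\mathrm{CSC_R}[\mathrm{LinEq}]$. Its input is an incomplete matrix over a fixed finite field and a system of linear equations. The task is to find a completion of minimum rank in which every row satisfies the system. They give a randomized fixed-parameter algorithm with respect to the *covering number*, the least number of rows and columns that contain all missing entries. This parameter describes a known matrix that receives a few incomplete rows or columns.

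Data often arrive in a few large *batches* instead, each lacking its own set of attributes. One batch can already make the covering number unbounded. Conversely, a matrix of covering number $k$ has at most $2^k+k$ patterns. We call the set of patterns, ordered by inclusion, the *pattern poset*, and ask:

> For which pattern posets can the minimum rank be approximated arbitrarily well in polynomial time?

Without restrictions on the patterns, rank minimization is NP-hard (Peeters 1996), and various relaxations are hard as well (Hardt et al. 2014; Chawin and Haviv 2025). For unconstrained matrices, Woerdeman (1989) determined the optimum when the patterns form a chain, and Grossmann and Woerdeman (2017) studied cyclic block patterns.

The closest work concerns *linear computation broadcast*, whose scalar linear version is our problem with one user per pattern. Sun and Jafar (2019) solved the case of two users. Yao and Jafar (2022) determined the amortized optimum for three. We know of no earlier approximation scheme for four patterns, and of no inapproximability result for a bounded number of them.

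**Contribution.** Write $(a,b,\dots)$ for a disjoint union of mutually incomparable chains of sizes $a,b,\dots$. Write $(\mathsf N,a)$ for the disjoint union of a chain of size $a$ and the four-element poset $\mathsf N$ given by $p_1<p_2>p_3<p_4$. A finite poset is *wild* if it has an induced subposet of one of the forms

$$(1,1,1,1,1),\quad (1,1,1,2),\quad (2,2,3),\quad (1,3,4),\quad (1,2,6),\quad (\mathsf N,5).$$

Otherwise it is *tame*. This list is due to Nazarova (1975).

**Theorem 1.** *Fix a finite field $F$ and a finite poset $P$, and restrict $\mathrm{CSC_R}[\mathrm{LinEq}]$ over $F$ to matrices with pattern poset $P$.*

1. *If $P$ is tame, a completion of rank at most $1+\varepsilon$ times the optimum can be computed deterministically in time $f(\varepsilon)\cdot|\mathcal I|^{O(1)}$, where $|\mathcal I|$ is the input size.*
2. *If $P$ is wild, there is an $\varepsilon>0$ such that no polynomial-time algorithm achieves the ratio $1+\varepsilon$ unless* P = NP.

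| patterns | approximability | result |
|---|---|---|
| any fixed poset $P$ | within factor $\lvert P\rvert$ | inequality (1) |
| wild poset | no scheme unless P = NP | Theorem 6 |
| tame poset | efficient scheme | Theorem 9 |
| at most four, plus complete rows | efficient scheme | Corollary 14 |

*Table 1: Overview of the results. The algorithms also apply without equations. The lower bound uses equations.*

The lower bound combines the minimum distance problem with monotone expanders. We analyze the expanders through leading terms, an idea of Dvir and Shpilka (2011).

For the scheme, we show that representations of a tame poset can be covered by representations of bounded size with little waste. Elek (2017) conjectured a property of this kind, *amenability*, for all tame algebras, and proved it for string algebras. Eckert (2018) proved it for extended Dynkin quivers, which includes four incomparable subspaces but not tame posets in general. Both authors also gave wild examples that are not amenable.

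Our proof runs the reduction algorithm of Belitskii (2000), in the form given by Sergeichuk (2000). The new step is to replace certain eigenvalues by indeterminates along the way. Tameness bounds the number of replacements, and what remains is nearly a forest. The "links" forming this forest were counted by Xu and Zhang (2001), and Eckert (2020) used tree-shaped bases to obtain decompositions into small parts.

## Preliminaries

**Representations of Posets.** All vector spaces are finite-dimensional, and $\bar F$ is the algebraic closure of $F$. A *$P$-space* is a vector space $G$ with subspaces $G_i$, $i\in P$, such that $G_i\subseteq G_j$ whenever $i\le j$. A *morphism* $f:G\to G'$ is a linear map with $f(G_i)\subseteq G'_i$ for all $i$. It is a *cover* if $f(G_i)=G'_i$ for all $i$. Compositions and direct sums of covers are covers.

A *matrix representation* is a matrix whose columns are labeled by elements of $P$. Its *size* is the number of rows plus the number of columns. Isomorphisms are generated by reordering, invertible row operations, and invertible column operations that add multiples of a column labeled $i$ to a column labeled $j$ only if $i\le j$. Direct sums are block diagonal.

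A matrix representation with $u$ rows defines a $P$-space of dimension $u$, whose $i$-th subspace is spanned by the columns with label at most $i$. Every $P$-space of dimension $u$ arises from a matrix of size $(|P|+1)u$.

**Known Results.** We use three published theorems.

**Fact 2** (Nazarova 1975; see Simson 1992, Chapter 15). *Let $P$ be tame. For every $n$ there are finitely many matrix representations $M(t)$ over $\bar F[t]$, constant ones allowed, such that every indecomposable matrix representation over $\bar F$ of size at most $n$ is isomorphic to some $M(\lambda)$ with $\lambda\in\bar F$.*

For given $n$ and given matrices $M(t)$, this is a first-order statement. The same matrices therefore work over every algebraically closed extension of $\bar F$.

**Fact 3** (Austrin and Khot 2014, Theorem 1.1). *For every finite field $E$ there is a $\gamma>0$ such that approximating the minimum distance of a linear code over $E$ within $1+\gamma$ is NP-hard, even for codes of relative distance at least $\gamma$.*

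**Fact 4** (Bourgain and Yehudayoff 2013). *There are constants $c,h>0$ such that, for all large $n$, one can construct in polynomial time $c$ strictly increasing partial maps $\psi$ from $[n]$ to $[n]$ with the following property. In the graph with edges $\{x,\psi(x)\}$, every set $S$ of at most $n/2$ vertices has at least $h|S|$ outgoing edges.*

## Problem Formulation and Parameters

We work with the following geometric form of the problem.

> **SPANNING[$P$]**
>
> **Input:** Two $P$-spaces $K,L$ on the same $F$-space $V$, with $L_i\subseteq K_i$ for all $i$.
>
> **Task:** Find a subspace $U\subseteq V$ of least dimension that is *feasible*, meaning that $K_i\subseteq U+L_i$ for all $i$.

By the modular law, $U$ is feasible exactly when every map $U\cap K_i\to K_i/L_i$ is onto. With $Q=\bigoplus_i K_i/L_i$, the optimum thus satisfies

$$\dim Q/|P|\le \mathrm{opt}\le\dim Q. \tag{1}$$

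**Lemma 5.** *SPANNING[$P$] and $\mathrm{CSC_R}[\mathrm{LinEq}]$ with pattern poset $P$ reduce to each other in polynomial time, preserving the optimum and approximation ratios.*

*Proof.* Given a matrix, first check that every row has a completion satisfying the equations. For a pattern $S$, let $L_S$ consist of the solutions of the homogeneous system that are supported on $S$. The valid completions of a row $r$ with pattern $S$ form a coset $v_r+L_S$. Let $K_S$ be spanned by $L_S$ and the vectors $v_r$ of all rows whose pattern is contained in $S$. A subspace is feasible exactly when it contains a valid completion of every row.

Conversely, embed $V$ into $V\oplus\bigoplus_{j\in P}(V/L_j\oplus F)$ by $\iota(v)=(v,(v+L_j,0)_j)$, and let the equations define $\iota(V)$. For each $i$, and each $v$ in a nonempty spanning set of $K_i$, create the row $\iota(v)$. Erase its first summand and all summands with $j\not\ge i$. The valid completions of this row form $\iota(v+L_i)$, and the pattern poset is $P$. ∎

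## The Complexity of Wild Pattern Posets

**Theorem 6.** *If $P$ is wild, there is an $\varepsilon>0$ such that a polynomial-time $(1+\varepsilon)$-approximation for SPANNING[$P$] implies* P = NP.

We first encode a linear code by a bounded number of subspaces, and then fit these subspaces into each of the six posets. Constants in $O(\cdot)$ depend only on $F$.

**Encoding a Code.** Take the $c$ maps of Fact 4. Add the identity on $[n]$ and, for each of the $c$ maps, the identities on the complement of its domain and on the complement of its image. Call the resulting list $\Psi$, and put $m=|\Psi|+3=3c+4$.

Fix a finite extension $E$ of $F$, of degree $e$, with elements $\lambda_1,\dots,\lambda_m$ that each generate $E$ over $F$ and have distinct minimal polynomials.

Given a nonzero code of length $n_0$ over $E$, repeat each coordinate $b$ times, where $|E|^b\ge n_0$. This gives a code $\mathcal C$ of length $n=bn_0$ whose coordinates come in $n_0$ *groups*. Choose a coordinate $x_0$ and a multiple $z\le n$ of $b$. A Vandermonde matrix over the degree-$b$ extension of $E$ gives a linear map $\Theta:E^n\to E^z$ that is bijective on the coordinate subspace of any $z/b$ groups.

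Let $H=\mathcal C^n$. Its elements are tuples $w=(w_1,\dots,w_n)$ of codewords. If $w$ is supported on the domain of $\psi$, let $\psi w$ arise by moving each $w_x$ to position $\psi(x)$. Define subspaces $J_i\subseteq H^2$ and numbers $n_i$ as follows.

- $J_1=H\oplus0$ and $J_2=0\oplus H$, with $n_1=n_2=n$.
- $J_3=\{(w,0): w_x[x]=0\text{ for all }x\}$, with $n_3=z$.
- $J_4,\dots,J_m$ are the graphs $\{(w,\psi w)\}$ for $\psi\in\Psi$, with $n_i=|\operatorname{dom}\psi|$.

Let $\pi_i:J_i\to E^{n_i}$ read off the entries $w_x[x_0]$, where $x$ ranges over $[n]$ or $\operatorname{dom}\psi$. For $i=3$, it then applies $\Theta$.

**Lemma 7.** *The following hold, with subspaces and dimensions taken over $E$.*

*(a) If some $v\in\mathcal C$ has $v[x_0]\neq0$ and at least $z$ zeros, then there are subspaces $U_i\subseteq J_i$ such that $\pi_i$ is bijective on $U_i$ and $U_i\subseteq U_1+U_2$.*

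*(b) If subspaces $U_i\subseteq J_i$ satisfy $\dim U_i\ge n_i-\eta$ and $\dim\sum_iU_i\le2n+\eta$, then some nonzero codeword has at least $z-O(\eta)$ zeros.*

*Proof.* For (a), let $U_i$ consist of the elements of $J_i$ all of whose codewords are multiples of $v$. For $i=3$, also restrict the support to $z/b$ groups on which $v$ vanishes.

For (b), we may assume that $\eta/n$ is below a small constant. Write $U_1=Y_1\oplus0$ and $U_2=0\oplus Y_2$. The space $Y_1\oplus Y_2$ has codimension $O(\eta)$ in $\sum_iU_i$. The graph of the identity then shows that $Y=Y_1\cap Y_2$ has dimension $n\pm O(\eta)$. So $Y^2$ also has codimension $O(\eta)$ in $\sum_iU_i$, and $\dim(Y^2\cap J_i)\ge n_i-O(\eta)$ for all $i$.

Define the *leading spaces* of $Y$ by
$$C_x=\{w_x: w\in Y,\ w_{x'}=0\text{ for all }x'>x\}.$$
For any subspace of $H$, the dimensions of its leading spaces add up to its dimension. Apply this to the first components of $Y^2\cap J_i$ for $i\ge3$. Since every $\psi\in\Psi$ is increasing, we obtain

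$$\sum_{x\in\operatorname{dom}\psi}\dim(C_x\cap C_{\psi(x)})\ge|\operatorname{dom}\psi|-O(\eta), \tag{2}$$

$$\sum_x\dim\{v\in C_x:v[x]=0\}\ge z-O(\eta). \tag{3}$$

Let $\psi$ be one of the expander maps. We have $\sum_x\dim C_x=n\pm O(\eta)$. By (2) for the two identities added for $\psi$, the sum of $\dim C_x$ over the domain of $\psi$ is at most $|\operatorname{dom}\psi|+O(\eta)$, and so is the sum over its image. Use the metric $\operatorname{dist}(A,B)=\dim A+\dim B-2\dim(A\cap B)$. Then (2) for $\psi$ itself shows that the sum of $\operatorname{dist}(C_x,C_y)$ over all expander edges $\{x,y\}$ is $O(\eta)$.

Group the positions $x$ by the value of $C_x$. By expansion, the classes of size at most $n/2$ have total size $O(\eta)$. Hence one value $C$ occurs at more than $n/2$ positions. Apply expansion to the sets $\{x:\operatorname{dist}(C_x,C)\ge j\}$ and sum over $j\ge1$. This gives $\sum_x\operatorname{dist}(C_x,C)=O(\eta)$.

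It follows that $n\dim C=n\pm O(\eta)$, so $\dim C=1$. By (3), a generator of $C$ has at least $z-O(\eta)$ zeros. ∎

**Encoding an Operator.** Let $T$ be an operator on a nonzero $F$-space $W$, and let $V=W^\delta$. Write $V_I$ for the sum of the copies of $W$ indexed by $I$. Table 2 gives a representation on $V$ for each of the five critical posets of Kleiner (1972).

| poset | $\delta$ | subspaces $K_i$ |
|---|---|---|
| $(1,1,1,1)$ | 2 | $V_1$; $V_2$; $\{(x,x)\}$; $\{(x,Tx)\}$ |
| $(2,2,2)$ | 3 | $V_1\subset V_{12}$; $V_3\subset V_{23}$; $G\subset G\oplus\{(0,y,Ty)\}$, where $G=\{(x,x,x)\}$ |
| $(1,3,3)$ | 4 | $V_1\subset V_{12}\subset V_{123}$; $V_4\subset V_{34}\subset V_{234}$; $G=\{(x,y,x+y,x+Ty)\}$ |
| $(1,2,5)$ | 6 | $V_1\subset\dots\subset V_{12345}$; $V_{56}\subset V_{3456}$; $G=\{(x,Tx+y,y,y+w,w,x+w)\}$ |
| $(\mathsf N,4)$ | 5 | $V_1\subset\dots\subset V_{1234}$; $G\subset G\oplus V_{45}\supset V_5\subset V_{345}$, where $G=\{(x,y,x,x+y,x+Ty)\}$ |

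*Table 2: The variables $x,y,w$ range over $W$.*

**Lemma 8.** *Take a row of Table 2, and suppose that the minimal polynomial of $T$ has degree $O(1)$. Let $U\subseteq V$ satisfy $\dim U\le\delta r+\eta$ and $\dim(U\cap K_i)\ge r\dim K_i/\dim W$ for all $i$. Then $U\supseteq W_0^\delta$ for some $T$-invariant subspace $W_0$ of dimension $r\pm O(\eta)$.*

*Proof.* Call $S\subseteq V$ *heavy* if $\dim(U\cap S)\ge r\dim S/\dim W-O(\eta)$. If $S$ and $S'$ are heavy, then $S+S'$ is heavy when $S\cap S'=0$, and $S\cap S'$ is heavy when $S+S'=V$. These rules show that every $V_j$ is heavy. This is immediate in the first row. For the other rows we use the following identities.

- Row 2: $V_2=V_{12}\cap V_{23}$.
- Row 3: $V_2=V_{12}\cap V_{234}$ and $V_3=V_{123}\cap V_{34}$.
- Row 4: Intersecting members of the two chains gives $V_3$, $V_{34}$ and $V_5$. The sums $G\oplus V_{34}$, $G\oplus V_{56}$, $G\oplus V_{12}$ are defined by $v_6=v_1+v_5$, $v_2=Tv_1+v_3$, $v_4=v_3+v_5$, respectively. Intersecting them with $V_{12}$, $V_{34}$, $V_{56}$, respectively, gives $V_2$, $V_4$, $V_6$.
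- Row 5: The space $S=G\oplus V_{45}$ is defined by $v_1=v_3$. We have $V_2=V_{12}\cap S$, $V_3=V_{123}\cap V_{345}$, and $V_4=(S\cap V_{345})\cap V_{1234}$.

Let $W_j\subseteq W$ correspond to $U\cap V_j$. Then $\dim W_j=r\pm O(\eta)$, and $\bigoplus_jW_j$ has codimension $O(\eta)$ in $U$. Write $A\lesssim B$ if $\dim((A+B)/B)=O(\eta)$. This relation is symmetric on the $W_j$, because their dimensions agree up to $O(\eta)$.

Suppose that a heavy space $S$ is the graph of a linear map from the coordinates in $I$ to the other coordinates. Then $S\cap\bigoplus_jW_j$ projects onto a subspace of codimension $O(\eta)$ in $\bigoplus_{j\in I}W_j$. So if coordinate $j\in I$ enters coordinate $k$ with coefficient $a$, then $aW_j\lesssim W_k$.

Apply this to the graphs in Table 2, with $I=\{1\}$, $\{1,2\}$ or $\{1,3,5\}$. In every row, the coefficients equal to $1$ connect all coordinates, and some coefficient equals $T$. Hence $\widetilde W=\bigcap_jW_j$ has dimension $r\pm O(\eta)$, and $T\widetilde W\lesssim\widetilde W$. Let $W_0$ consist of all $w$ such that $T^kw\in\widetilde W$ for every $k\ge0$. Only $O(1)$ exponents matter, so $W_0$ has codimension $O(\eta)$ in $\widetilde W$. ∎

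*Proof of Theorem 6.* It suffices to treat the six posets. Indeed, an instance on an induced subposet $P_0$ extends to $P$ by $K_i=\sum_{j\in P_0,\,j\le i}K_j$, and likewise for $L_i$. The feasible subspaces do not change.

We try all choices of $x_0$ and $z$, and discard those for which some $\pi_i$ is not onto. Let $W$ be the external direct sum of the $J_i$, viewed over $F$. Let $T$ act on $J_i$ as $\lambda_i$. Since $F[T]\cong E^m$, the $T$-invariant subspaces are exactly the direct sums of $E$-subspaces $U_i\subseteq J_i$.

Let $s:W\to H^2=J_1\oplus J_2$ be the summation map. Put $W'=\ker s$ and $r=e\sum_in_i=O(n)$, and define
$$\pi=\bigoplus_i\pi_i,\qquad \pi'=\Big(\bigoplus_{i\ge3}\pi_i\Big)\Big|_{W'},\qquad \pi''=(\pi_1\oplus\pi_2)\circ s.$$
Their ranks over $F$ are $r$, $r-2en$ and $2en$.

In each row of Table 2, let $o$ be the element with $K_o=V_1$, and identify $V_1$ with $W$. Each of the six posets arises from a row by adding an element $*$ below $o$, or, for $(1,1,1,1,1)$, incomparable to everything. Set
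$$K_*=W',\qquad L_*=\ker\pi',\qquad L_o=\ker\pi''\supseteq K_*.$$

For every other $i$, the table exhibits $K_i$ as $\big(\sum_{j<i}K_j\big)\oplus g_i(W^{d_i})$. Here $g_i$ is either the inclusion of the new coordinates or the displayed parametrization. Set $L_i=\sum_{j<i}K_j+g_i((\ker\pi)^{d_i})$. We have $L_j\subseteq K_j\subseteq L_i$ whenever $j<i$, so this is an instance of SPANNING.

*Completeness.* In the situation of Lemma 7(a), let $W_0=\bigoplus_iU_i$. This space is $T$-invariant and has dimension $r$. The maps $\pi$ and $\pi''$ are onto on $W_0$. The map $\pi'$ is onto on $W_0\cap W'$, because $U_i\subseteq U_1+U_2$. Thus $W_0^\delta$ is feasible, and $\mathrm{opt}\le\delta r$.

*Soundness.* Let $U$ be feasible with $\dim U\le\delta r+\eta$. Then $\dim(U\cap K_*)\ge r-2en$, and hence $\dim(U\cap K_o)\ge r$. For the other elements,
$$\dim(U\cap K_i)\ge d_ir+\dim\sum_{j<i}(U\cap K_j).$$
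Induction now gives the hypothesis of Lemma 8. The only element with two immediate predecessors is $G\oplus V_{45}$, and there $G\cap V_5=0$.

Let $W_0=\bigoplus_iU_i$ be the space given by Lemma 8. Then $W_0^\delta$ has codimension $O(\eta)$ in $U$. Every row of the table has a minimal element other than $o$ whose space has the form $V_I$. Feasibility at that element shows that $\pi(W_0)$ has codimension $O(\eta)$. So $\dim_EU_i\ge n_i-O(\eta)$ for all $i$.

Also $\dim(W_0\cap W')\ge r-2en-O(\eta)$. Hence $s(W_0)=\sum_iU_i$ has $E$-dimension at most $2n+O(\eta)$. By Lemma 7(b), some nonzero codeword has at least $z-O(\eta)$ zeros.

Run a $(1+\varepsilon)$-approximation on all these instances, and let $z$ be largest such that some run returns at most $(1+\varepsilon)\delta r$. Then $n-z$ differs from the minimum distance of $\mathcal C$ by $O(\varepsilon n)$. For small $\varepsilon$, this solves the problem in Fact 3. ∎

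## The Complexity of Tame Pattern Posets

Throughout this section, $P$ is tame.

**Theorem 9.** *SPANNING[$P$] has a deterministic $(1+\varepsilon)$-approximation running in time $f(\varepsilon)\cdot|\mathcal I|^{O(1)}$.*

We prove a separator theorem over $\bar F$ and use it to cover many copies of an optimal solution by small $P$-spaces over $F$. We then round from many copies to one.

**Lemma 10.** *Let $X$ be a matrix representation over $\bar F$ of size $n$ with $u\ge2$ rows. Then some matrix isomorphic to $X$ differs by a matrix of rank at most $4\sqrt n$ from a direct sum of two representations with at most $2u/3$ rows each.*

*Proof.* Let $\mathbb K\supseteq\bar F$ be algebraically closed and of infinite transcendence degree. Once the shapes of the two summands are fixed, the conclusion asserts the solvability of a polynomial system over $\bar F$. By the Nullstellensatz, it suffices to prove it over $\mathbb K$. Put $\theta=\lceil\sqrt n\rceil$.

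Let $\Omega$ be the set of all rows and columns of $X$, and view $X$ as an $\Omega\times\Omega$ matrix supported on rows $\times$ columns. Let $\Lambda$ be the algebra of $\Omega\times\Omega$ matrices $a$ such that $a_{vw}=0$ unless $v,w$ are both rows, or are both columns with $\operatorname{label}(v)\le\operatorname{label}(w)$. Isomorphism is conjugation by a unit of $\Lambda$. We write $[a,Y]=aY-Ya$.

*The state.* We maintain an ordered partition of $\Omega$ into *strips*, which divides all matrices into blocks. Some blocks are *open*, and $\mathcal O$ is the space of matrices supported on them. We also maintain a partition of $\Omega$ into *pieces*, a subalgebra $A\subseteq\Lambda$, a current matrix $X$, and a matrix $Y$ that vanishes on the open blocks. The invariants are as follows.

1. A piece meets each strip at most once. Two pieces that meet a common strip meet the same strips, and are called *parallel*.
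2. For parallel pieces $B,B'$, let $e_{BB'}$ be the 0/1 matrix that sends each element of $B'$ to the element of $B$ in the same strip. Let $D$ be the span of these matrices. Then $A=D\oplus R$, where $R$ consists of strictly block upper triangular matrices.
3. $A\mathcal O A\subseteq\mathcal O$ and $X\in Y+\mathcal O$.
4. $[D,Y]=0$ and $[A,Y]\subseteq\mathcal O$.
5. If $a\in\Lambda$ and $aX_1=X_2a$ for some $X_1,X_2\in Y+\mathcal O$, then $a\in A$.

Thus each strip belongs to one class of parallel pieces. An element of $D$ is given by one arbitrary square matrix per class, repeated on the diagonal blocks of all strips of that class.

Initially the pieces are singletons. The strips are the set of rows and the nonempty sets of equally labeled columns, the latter ordered by a linear extension of $P$. All blocks in rows $\times$ columns are open, $A=\Lambda$, and $Y=0$.

*One step.* Choose the open block $(k,l)$ with $k$ largest and, subject to this, $l$ smallest. For $Z\in\mathcal O$, let $\beta(Z)$ be this block of $Z$. Triangularity gives $\beta(aZa')=a_{kk}\beta(Z)a'_{ll}$ for $a,a'\in A$. In particular, $\mathcal O'=\ker\beta$ satisfies $A\mathcal O'A\subseteq\mathcal O'$.

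Put $x=\beta(X-Y)$ and $\partial(a)=\beta([a,Y])$. Conjugation by a unit $g$ of $A$ preserves $Y+\mathcal O$ and acts by

$$x\mapsto\big(g_{kk}x+\partial(g)\big)g_{ll}^{-1}. \tag{4}$$

Note that $\partial(D)=0$. There are three cases.

- **(i)** $\partial(R)\neq0$. The space $\partial(R)$ is closed under multiplication by arbitrary square matrices on both sides, so it contains every matrix of the block's shape. Conjugate $X$ by a suitable element of $1+R$ to make $x=0$.
- **(ii)** $\partial=0$, and the strips $k,l$ belong to different classes. Conjugate by a unit of $D$ to make $x$ a partial permutation matrix.
- **(iii)** $\partial=0$, and $k,l$ belong to the same class. Now $x$ is a square matrix indexed by the pieces of that class, and (4) is similarity. If these pieces have fewer than $\theta$ elements each, conjugate $x$ to Jordan form. Otherwise **overwrite** this block of $X$ by a diagonal matrix of fresh *indeterminates*. These are unused members of a fixed sequence in $\mathbb K$ that is algebraically independent over $\bar F$.

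Insert the resulting block $x$ into $Y$, close the block, and replace $A$ by
$$A'=\{a\in A:[a,Y]\in\mathcal O'\},$$
where $Y$ is the updated matrix. In case (i), $A'=D\oplus(R\cap\ker\partial)$, and we keep both partitions.

In cases (ii) and (iii), $A'=D_x\oplus R$, where $D_x=\{a\in D:a_{kk}x=xa_{ll}\}$. The ones of $x$ in case (ii), and its off-diagonal ones in case (iii), are called *links*. They join the old pieces along disjoint paths, and we merge the pieces on each path. We refine the strips as follows.

- In case (ii), split each strip of the two classes into the elements of matched and of unmatched pieces. The matched elements come first in the class of $k$ and last in the class of $l$.
- In case (iii), split each strip of the class according to eigenvalue, Jordan block size, and position in the Jordan chain. Order the parts by position, eigenvectors first, and then by decreasing block size.

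In case (ii) we now have $x=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$. The equation $a_{kk}x=xa_{ll}$ says that $a_{kk}$ and $a_{ll}$ are block upper triangular and agree on the matched parts.

In case (iii), the centralizer of a Jordan matrix is block upper triangular in the chosen order. Its diagonal part consists of one arbitrary matrix for each eigenvalue and block size, repeated at all positions, and this part commutes with $x$.

So in both cases $D_x$ is the direct sum of the new $D$ and a space of strictly block upper triangular matrices. This gives invariants 1–4.

For invariant 5, let $aX_1=X_2a$ with $X_1,X_2$ in the new coset $Y+\mathcal O'$. The old invariant gives $a\in A$. Then $[a,Y]=(X_2-Y)a-a(X_1-Y)\in\mathcal O'$, so $a\in A'$.

*The final matrix.* Each step shrinks $\mathcal O$, so we end with $\mathcal O=0$ and $X=Y$. By invariant 4, $Y$ is the direct sum of its restrictions $Y_B$ to the final pieces.

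**Claim 11.** *At most one indeterminate was placed in each final piece $B$.*

By invariants 2 and 5, every endomorphism of $Y_B$ is a scalar plus a nilpotent. Hence $Y_B$ is indecomposable. By Fact 2, $Y_B\cong M(\mu)$ for some $M$ over $\bar F[t]$ and some $\mu\in\mathbb K$. Let $\mathbb K_0$ be the algebraic closure of $\bar F(\mu)$ in $\mathbb K$. We show by induction over the steps that all entries of $Y_B$ lie in $\mathbb K_0$. Only the diagonal entries in case (iii) need an argument.

Consider such a step, and let $\sigma$ be an automorphism of $\mathbb K$ over $\mathbb K_0$. Then $\sigma(Y_B)\cong M(\mu)\cong Y_B$. Let $Y^\sigma$ arise from the final matrix $Y$ by replacing $Y_B$ with $\sigma(Y_B)$. It is conjugate to $Y$ by a unit $g$ of $\Lambda$.

By induction, $Y$ and $Y^\sigma$ agree on all blocks closed before this step. Invariant 5 therefore puts $g$ in the algebra $A$ of this step. By (4), the $(k,l)$ blocks of $Y$ and $Y^\sigma$ are similar.

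Each of these blocks is the direct sum of a part inside $B$ and a common part outside $B$. So $\sigma$ fixes the characteristic polynomial of the part inside $B$. The fixed field of all such $\sigma$ is the algebraically closed field $\mathbb K_0$. Hence the roots, which are the diagonal entries, lie in $\mathbb K_0$.

The field $\mathbb K_0$ has transcendence degree at most one over $\bar F$, so the claim follows.

*The separator.* A piece containing an indeterminate has at least $\theta$ elements. By the claim, at most $n/\theta$ indeterminates were used. Overwriting a $d\times d$ block changes $X$ by rank at most $d$ and uses $d$ indeterminates. So $Y$ differs from a conjugate of the input by rank at most $n/\theta$.

At all times, the links form a forest on $\Omega$ whose components are the pieces. Among all pieces that ever occurred, consider the maximal ones with fewer than $\theta$ elements, and call them *clusters*. The clusters partition $\Omega$ into subtrees, so contracting them leaves a forest. Every nonzero entry of $Y$ is a link, is one of the placed indeterminates, or lies within a cluster.

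Choose a cluster whose removal leaves at most $u/2$ rows in each component of the contracted forest. Set its rows and columns to zero, and set the placed indeterminates to zero. The result is a direct sum of representations with at most $u/2$ rows each. These can be grouped into two summands with at most $2u/3$ rows each. The total change has rank at most $2n/\theta+\theta\le4\sqrt n$. ∎

Call a $P$-space *$\ell$-small* if it is a direct sum of $P$-spaces of dimension at most $\ell$.

**Lemma 12.** *For every $\varepsilon>0$ there is an $\ell$ with the following property. For every $P$-space $U$ over $F$ there are $m\ge1$ and a cover $G\to U^m$ over $F$ such that $G$ is $\ell$-small and $\dim G\le(1+\varepsilon)m\dim U$.*

*Proof.* We first work over $\bar F$. Let $X$ be a $P$-space of dimension $u\ge2$, and put $\eta=4\sqrt{(|P|+1)u}$. Lemma 10 gives a $P$-space $Z=Z'\oplus Z''$ on the same underlying space, with $\dim Z',\dim Z''\le2u/3$, such that $X_i\cap Z_i$ has codimension at most $\eta$ in both $X_i$ and $Z_i$.

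Then $(X_i\cap Z')\oplus(X_i\cap Z'')$ has codimension at most $3\eta$ in $X_i$. So $X$ is covered by the direct sum of its restrictions to $Z'$ and $Z''$ and at most $3|P|\eta=O(\sqrt u)$ one-dimensional $P$-spaces.

Following Lipton and Tarjan (1980), recurse until the dimension is at most $\ell_0$. Charge the cost of each split equally to the dimensions being split. Each dimension pays $O\big(\ell_0^{-1/2}\sum_j(2/3)^{j/2}\big)$ in total. Hence $U\otimes\bar F$ has an $\ell_0$-small cover of dimension at most $(1+O(\ell_0^{-1/2}))\dim U$.

By Fact 2, this cover is a direct sum of spaces defined by matrices $M(\lambda)$, where $M$ ranges over a finite list that depends only on $\ell_0$. Let the entries of the matrices in this list have degree at most $\Delta$ and coefficients in a finite field $E_0\supseteq F$. The whole cover is defined over some finite field $E\supseteq E_0$. Viewed over $F$, it is a cover of $U^m$, where $m=[E:F]$, and the ratio of the dimensions is unchanged.

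It remains to cover the summands by spaces of bounded dimension over $E_0$. Each summand is a direct sum of copies of the space $S$ defined by $M(\lambda)$ over the field $E_0(\lambda)$. If $M$ has $r$ rows and $b=[E_0(\lambda):E_0]$, then $\dim_{E_0}S=rb$. Fix a large integer $h$. If $b\le h^2$, we keep $S$.

Otherwise, let $S'$ consist of the vectors in $E_0[t]^r$ of degree less than $h+\Delta$. Let $S'_i$ be spanned by the vectors $t^kv$, where $0\le k<h$ and $v$ is a column of $M(t)$ with label at most $i$. The morphisms
$$S'\to S,\qquad p(t)\mapsto\lambda^{jh}p(\lambda)\qquad(0\le j<\lceil b/h\rceil)$$
together form a cover of $S$. Its dimension is $r(h+\Delta)\lceil b/h\rceil\le(1+\Delta/h)(1+1/h)\,rb$.

Choose first $\ell_0$ and then $h$ large enough. All summands now have $F$-dimension bounded in terms of $\varepsilon$. ∎

The next lemma removes the multiplicity $m$. The quantity $\nu$ is an upper bound on rank of the kind that characterizes noncommutative rank (Fortin and Reutenauer 2004).

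**Lemma 13.** *For $\alpha\in[s]$, let $H_\alpha$ be a linear space of maps $F^{c_\alpha}\to Q$, and let $a_\alpha\in\mathbb N$. For a tuple $N$ of subspaces $N_\alpha\subseteq F^{c_\alpha}$, let $HN$ be the span of all $f(x)$ with $f\in H_\alpha$, $x\in N_\alpha$ and $\alpha\in[s]$. Put*
$$\nu=\min_N\Big(\dim HN+\sum_\alpha a_\alpha\operatorname{codim}N_\alpha\Big).$$
*One can choose $a_\alpha$ maps from each $H_\alpha$ whose images together span at least $\nu-c_0$ dimensions. The running time is $c_0'$ times a fixed polynomial in $\dim Q+\sum_\alpha a_\alpha$. Both $c_0$ and $c_0'$ depend only on $F$, $s$ and the $c_\alpha$.*

*Proof.* Choose $\tau$ such that $|F|^\tau$ exceeds the number of triples $(N,\alpha,x)$ with $x\in F^{c_\alpha}$. We pick the maps one at a time. Let $S$ be the span of the images chosen so far. Call $(N,\alpha,x)$ *active* if $H_\alpha x$ has dimension at least $\tau$ modulo $S+HN$.

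When a map from $H_\alpha$ is due, pick $f$ such that $f(x)\notin S+HN$ for every active triple $(N,\alpha,x)$. Each triple forbids a subspace of $H_\alpha$ of codimension at least $\tau$, so such an $f$ exists. To find it, enlarge each forbidden subspace to codimension exactly $\tau$. Then search the quotient of $H_\alpha$ by their intersection, which has bounded size.

Let $S$ be the final span. Start with $N=0$. As long as some triple $(N,\alpha,x)$ with $x\notin N_\alpha$ is inactive, add $x$ to $N_\alpha$. There are at most $\sum_\alpha c_\alpha$ additions, and each increases $\dim(S+HN)$ by less than $\tau$. So in the end $\dim(S+HN)\le\dim S+c_0$, where $c_0=\tau\sum_\alpha c_\alpha$.

For this final $N$, all triples with $x\notin N_\alpha$ are active. They were therefore active at every earlier time. So each chosen map from $H_\alpha$ added exactly $\operatorname{codim}N_\alpha$ dimensions modulo $HN$, and $\dim(S+HN)\ge\nu$. ∎

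*Proof of Theorem 9.* Let $\varepsilon\le1$, $Q=\bigoplus_iK_i/L_i$ and $\rho=\dim Q$. Take $\ell$ from Lemma 12. Since $F$ is finite, there are finitely many nonzero $P$-spaces $G^1,\dots,G^s$ of dimension at most $\ell$, up to isomorphism. Every morphism $G^\alpha\to K$ induces a linear map $\bigoplus_iG^\alpha_i\to Q$. These maps form a space $H_\alpha$, which we compute by linear algebra.

Put $\kappa=\lceil\varepsilon\rho/(|P|s\ell)\rceil$. We try all tuples $(a_\alpha)$ of multiples of $\kappa$ that are at most $2\rho+\kappa$. Their number is bounded in terms of $\varepsilon$.

For each tuple, apply Lemma 13, lift the chosen maps to morphisms, and take the sum of their images in $V$. The span obtained in $Q$ is a direct sum of subspaces of the $K_i/L_i$. If it has codimension $j$, then adding $j$ vectors makes our subspace of $V$ feasible. We return the smallest feasible subspace found.

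For the analysis, let $U$ be an optimal solution, regarded as a $P$-space with $U_i=U\cap K_i$. Lemma 12 gives a cover $\bigoplus_\alpha(G^\alpha)^{b_\alpha}\to U^m$ with $\sum_\alpha b_\alpha\dim G^\alpha\le(1+\varepsilon)m\cdot\mathrm{opt}$. It induces a surjection onto $Q^m$ whose components lie in the spaces $H_\alpha$. Consequently, for every $N$,
$$m\rho\le m\dim HN+\sum_\alpha b_\alpha\operatorname{codim}N_\alpha.$$

Round each $b_\alpha/m$ up to a multiple $a_\alpha$ of $\kappa$. This tuple is among those tried, and it has $\nu\ge\rho$. So at most $c_0$ vectors are added. By (1), the output has dimension at most
$$(1+\varepsilon)\mathrm{opt}+s\ell\kappa+c_0\le(1+2\varepsilon)\mathrm{opt}+c_1,\qquad c_1=s\ell+c_0.$$
If $\rho\ge|P|c_1/\varepsilon$, this is at most $(1+3\varepsilon)\mathrm{opt}$.

Otherwise $\rho$ is bounded, and we solve the instance exactly. For every $P$-space $G$ of dimension at most $\rho$, the space of induced maps $\bigoplus_iG_i\to Q$ has bounded size. We search it for a surjection. A smallest $G$ that has one yields an optimal solution.

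Finally, replace $\varepsilon$ by $\varepsilon/3$. All constants are computable from $\varepsilon$: the lists in Fact 2 can be found by exhaustive search, because the theory of algebraically closed fields is decidable. ∎

Lemma 5 and Theorems 6 and 9 together prove Theorem 1.

## Special Cases

A family of patterns is a *semichain* if each member is incomparable with at most one other member. Chains, which describe monotone dropout of attributes, are semichains.

**Corollary 14.** *There is an efficient approximation scheme for matrices with a bounded number of patterns that can be split into two semichains. This includes all matrices with at most four nonempty patterns. For five patterns there is no scheme unless* P = NP.

*Proof.* A semichain with at least three elements lies within one connected component of any poset containing it, and $\mathsf N$ is not a semichain. So two semichains cover at most $4,4,5,7,8,8$ elements of the six posets, whose sizes are $5,5,7,8,9,9$. A union of two semichains is therefore tame. Four patterns split into two pairs, and the empty pattern can join either pair. Five incomparable patterns form a wild poset. ∎

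For completeness, we note that the scheme cannot in general be replaced by an exact algorithm.

**Observation 15.** *Computing the optimum is NP-hard for four incomparable patterns.*

*Proof.* Take an instance of 3-DIMENSIONAL MATCHING with three ground sets of size $k$, in which every element occurs in a triple. Assign to the triples distinct monic irreducible polynomials of a common logarithmic degree $b$. Let $W$ have one summand $F^b$ per triple, on which $T$ acts by the companion matrix. For $j\in[3]$, let $\pi_j:W\to(F^b)^k$ map the summand of each triple identically to the summand of its $j$-th element. Put $\pi_4=\pi_1$.

Use the first row of Table 2, and let $L_j$ correspond to $\ker\pi_j$ under $K_j\cong W$. By counting dimensions, the feasible subspaces of dimension at most $2bk$ are exactly the spaces $W_0^2$, where $W_0$ is $T$-invariant and every $\pi_j$ is bijective on $W_0$. The invariant subspaces are sums of summands, so these spaces $W_0$ correspond to the perfect matchings. ∎

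## Conclusion

Unless P = NP, low-rank completion under linear constraints has an approximation scheme exactly for the tame pattern posets, and six forbidden subposets mark the boundary.

Two questions remain open. First, the lower bound uses linear equations, and we do not know whether it also holds for unconstrained matrices. Second, we give no useful bound on the function $f$ in Theorem 9. Lemma 10 provides separators of size $O(\sqrt n)$, so a moderate dependence on $\varepsilon$ may be possible.
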